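# Exact Layered Architectures for Quadrotor-Like Systems: A Convex Integration Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical safety-critical control assumes that a system tracks a reduced-order model with a Lyapunov certificate. We study when this is possible for the quadrotor-like systems of de Sa and Ames, with connected admissible actuation and unbounded shape inputs. Our first result concerns a compact region on which the hover force is interior to the convex hull of the admissible forces. A smooth family of regular hovering shapes exists there if and only if every smooth fully-actuated controller with forces interior to that hull can be executed exactly, on compact sets, after an arbitrarily $C^0$-small smooth change of coordinates. Our second result assumes that thrust is unbounded and its directions span. A safe velocity field with an exponential tracking certificate then exists on every compact, connected, smooth domain that has Euler characteristic zero or contains one regular hover point. On $\mathbb R^n$ with uniform gravity these conditions are also necessary, for fields with nondegenerate zeros and reference shapes that depend only on position. For weightless single-thruster vehicles with $n\ge3$, the restriction on reference shapes can be dropped.

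## I. Introduction

Controllers for underactuated vehicles are usually built in layers. An upper layer treats the vehicle as a single integrator or a fully-actuated point mass, and a lower layer turns the thrusters toward the requested force. This design suits control barrier functions (CBFs) [2], since a barrier for the upper layer and a Lyapunov certificate of tracking combine into a barrier for the full system [3], [4]. Such results take the certificate as a hypothesis.

De Sa and Ames [1] ask when a trackable reduced-order model and its certificate exist. For a class of quadrotor-like systems, they construct a certificate provided the requested force stays in the domain of a *shape map*, which assigns to a force a shape that can exert it. This domain never contains zero, and for the quadrotor it must also omit a direction. Whether the proviso can be met without gravity is left open in [1].

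Nonvanishing force is also assumed in the quadrotor designs [5], [6]. The design [7] passes through free fall, with practical rather than exact tracking. Kvalheim [8] stabilizes the graph of any vector field under full actuation. In the negative direction, [9], [10] give Brockett-type obstructions for safe sets of nonzero Euler characteristic.

We show that, if the upper layer may be altered by a small change of coordinates, shape maps are needed only when the vehicle is at rest. A moving vehicle can use its own position as the phase of an oscillation in shape, and the error this causes can be removed exactly. Throughout, the admissible actuation is connected and the shape input is unbounded. Our contributions are the following.

1. An exact relaxation theorem for static feedback. Under a controllability hypothesis and a condition at rest states, a convexified closed loop is smoothly conjugate, near a compact set, to a true closed loop (Theorem 1).
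2. A necessary and sufficient condition for a quadrotor-like system to realize, in this sense, every fully-actuated controller whose forces are interior to the convex hull of its own (Theorem 2).
3. A construction of tracking certificates and CBFs that uses shape maps only at the zeros of the velocity field (Theorem 3). It yields existence criteria that are also necessary in the cases specified in Theorems 4 and 5, and it settles the zero-gravity question of [1].

The method builds on classical ideas. The Filippov–Ważewski theorem [11] approximates individual convexified trajectories. Artstein [12] introduced relaxed stabilizing feedback, and Coron and Rosier [13] obtained ordinary feedback by allowing time dependence. Our loops and box-by-box oscillations come from Gromov's convex integration [14, §2.4]. His theorem for open relations does not suffice here, since the set of forces may have empty interior and we require a smooth conjugacy. We add an endpoint correction by a controllable linearization, as is done for regular horizontal curves [15].

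Section II fixes definitions. Section III proves the conjugacy results, Section IV treats certificates and CBFs, and Section V concludes.

## II. Preliminaries

All objects are smooth, and controllers are static state feedbacks.

### A. Trivial Simple Mechanical Control Systems

A *trivial simple mechanical control system* $\Sigma$ [1] has configuration manifold $S\times G$. Here $S$ is the shape space and $G$ is an $n$-dimensional Lie group. The metric is a product and is left-invariant on $G$, and the potential $V$ depends only on $G$. We identify covectors with vectors by the metric, and $T_gG$ with the Lie algebra $\mathfrak g$ by left translation. With $\gamma=\operatorname{grad}V$, the equations of motion are
$$\nabla_{\dot s}\dot s=u,\qquad \nabla_{\dot g}\dot g=f-\gamma(g),\qquad f\in\mathfrak a_s.\tag{1}$$
The input $u$ is free. The subspaces $\mathfrak a_s\subset\mathfrak g$ vary smoothly and have dimension $k$, with $1\le k<n$. We write $\mathcal P_s$ for the orthogonal projection onto $\mathfrak a_s$ and $\pi:TG\to G$ for the bundle projection.

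A *virtual controller* is any map $\tilde F:TG\to\mathfrak g$. Its *closed loop* is the vector field on $TG$ defined by $\nabla_{\dot g}\dot g=\tilde F-\gamma$.

### B. Shape Maps & Hovering

Fix a nonempty, connected, open subset $\mathcal U$ of the manifold $\{(s,f):f\in\mathfrak a_s\}$. Its elements are the *admissible* pairs, so $\mathcal U$ may encode thrust and attitude limits. A controller is admissible if $(s,f)\in\mathcal U$ throughout its domain. Let $\mathsf f:\mathcal U\to\mathfrak g$ be the map $(s,f)\mapsto f$, and set
$$\mathcal H=\operatorname{int}\operatorname{conv}\mathsf f(\mathcal U).$$

**Definition 1.** A pair in $\mathcal U$ is *regular* if $d\mathsf f$ is surjective there. A point $g$ is a *hover point* if $\gamma(g)$ is the force of a regular pair. A *trim map* on an open subset of $G$ smoothly assigns such a pair to each of its points.

A *local shape map* [1] is a scale-invariant map $\mathcal S:U\to S$ on an open cone $U\subset\mathfrak g\setminus\{0\}$, with $f\in\mathfrak a_{\mathcal S(f)}$. When all pairs are admissible, the forces of regular pairs are exactly those lying in the domain of some local shape map. Indeed, a shape map gives a local section of $\mathsf f$. Conversely, a regular pair has $f\ne0$, since $d\mathsf f$ has image $\mathfrak a_s$ at $(s,0)$. A local section through the pair can therefore be restricted to a sphere and extended by scaling.

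### C. Tracking Certificates & Control Barrier Functions

Let $h_0\in C^\infty(G)$ have zero as a regular value, and let $\mathcal C_0=\{h_0\ge0\}$ be nonempty and compact. A *kinematic model* is a vector field $\kappa$ on $G$ that points strictly inward on $\partial\mathcal C_0$ and has only nondegenerate zeros in $\mathcal C_0$. The force needed to follow it is
$$F_\kappa=\nabla_\kappa\kappa+\gamma.$$

**Definition 2.** A *tracking certificate of rate $c>0$* for $\kappa$ consists of an admissible controller on an open set $D\subset TS\times TG$ and a function $W:D\to\mathbb R_{\ge0}$, such that for some $\epsilon_0,C>0$:

1. $D_0=\{W\le\epsilon_0,\ g\in\mathcal C_0\}$ is compact.
2. $Z=D_0\cap\{W=0\}$ projects onto $\mathcal C_0$.
3. $\|v_g-\kappa_g\|^2\le CW$ and $\dot W\le-cW$ on $D_0$.

The certificate is *single-valued* if, on $Z$, the shape is a smooth function of $g$.

The inequalities are those of [3], [4], and the reference shape in [1] is single-valued. The set $Z$ is forward invariant, and its trajectories project to orbits of $\kappa$.

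As in [1], $h\in C^\infty(D)$ is a *CBF* if $\sup\dot h>-\alpha(h)$ on its safe set $\{h\ge0\}$, for some extended class-$\mathcal K_\infty$ function $\alpha$. The supremum is over the inputs.

### D. Standard Facts

**(F1)** *Implicit functions.* Let $a(x,\cdot):\mathcal U\to\mathbb R^m$ and $w_0(x)\in\mathcal U$ depend smoothly on $x$, and fix a complete metric on $\mathcal U$. Suppose $w_0(x)$ is a regular zero of $a(x,\cdot)$ for $x$ in a compact set $R$. Then for $x$ near $R$ and $\lambda$ near $0$ there is a smooth $\xi(x,\lambda)$ such that $\exp_{w_0(x)}\xi(x,\lambda)$ is a regular point of $a(x,\cdot)$ with value $\lambda$.

**(F2)** *Averaging* [16]. Let $H(t,x,z,\theta)$ be periodic in $\theta$, with $z$ a parameter. As $\omega\to\infty$, solutions of $\dot x=H(t,x,z,\omega t)$ converge to those of the averaged equation, uniformly on compact sets of times and parameters on which the latter exist. Applying this to the variational system gives the same convergence for derivatives in $z$.

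**(F3)** A local diffeomorphism of a manifold that is the identity outside a fixed compact set, and is sufficiently $C^0$-close to the identity, is a diffeomorphism. Indeed, it is a covering map homotopic to the identity.

**(F4)** *Poincaré–Hopf and its converse* (see [9, §2]). Let $\mathcal C_0$ be connected. Kinematic models exist, and the indices of $-\kappa$ sum to the Euler characteristic $\chi(\mathcal C_0)$. If $\chi(\mathcal C_0)=0$, some kinematic model has no zeros in $\mathcal C_0$.

## III. Architectures & Conjugacy

We study the following form of the problem posed in [1].

**Problem 1.** When can $\Sigma$ execute every virtual controller, up to a small change of coordinates? When does some kinematic model on $\mathcal C_0$ have a tracking certificate?

Given a map $\pi:M\to G$, we call a diffeomorphism $\sigma$ of $M$ *small* if $\sigma$ is $C^0$-close to the identity and $\pi\circ\sigma$ is $C^1$-close to $\pi$.

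### A. Exact Relaxation

The main construction needs no mechanical structure.

**Setting 1.** Consider the system $\dot x=X_x+B_x\,a(x,w)$ on a manifold $M$. The input $w$ lies in a connected manifold $\mathcal U$, the map $a$ takes values in $\mathbb R^m$, and $B_x:\mathbb R^m\to T_xM$ is linear. Let $\pi:M\to G$ satisfy $d\pi\circ B=0$. Let $K\subset M$ be compact, with *rest states* $R=\{x\in K:d\pi(X_x)=0\}$. Assume:

1. The linearization of $\dot x=X_x+B_x\lambda$, with input $\lambda$, is controllable along every orbit segment of $X$.
2. $0\in\operatorname{int}\operatorname{conv}a(x,\mathcal U)$ for all $x\in K$.
3. There is a map $w_0$ from a neighborhood of $K$ to $\mathcal U$ such that $w_0(x)$ is a regular zero of $a(x,\cdot)$ for all $x\in R$.

First, we write small values of $\lambda$ as averages of true inputs.

**Lemma 1.** In Setting 1, there are a neighborhood $O$ of $K$, a ball $\Lambda\subset\mathbb R^m$ about $0$, a function $\mu_0:O\to(0,1]$ equal to $1$ near $R$, and a map $\mathsf w:O\times\Lambda\times\mathbb R/\mathbb Z\to\mathcal U$ such that
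$$\mu_0(p)\,a(x,\mathsf w(x,\lambda,0))+(1-\mu_0(p))\int_0^1a(x,\mathsf w(x,\lambda,\tau))\,d\tau=\lambda\tag{2}$$
for all $p\in O$, all $\lambda\in\Lambda$, and all $x$ near $p$.

*Proof.* Take $\xi$ from (F1) and multiply it by a cutoff in $x$. Then $w_1(x,\lambda)=\exp_{w_0(x)}\xi(x,\lambda)$ is defined for $x$ near $K$, and $a(x,w_1)=\lambda$ on a neighborhood $O_0$ of $R$.

Fix $x_0\in K$. By assumption 2 and connectedness, there is a path from $w_0(x_0)$ whose image under $a(x_0,\cdot)$ has $0$ interior to its convex hull. Deforming its initial part gives such paths $b(x,t)$, $t\in[0,1]$, starting at $w_0(x)$ for $x$ near $x_0$. Let $\vartheta$ be a cutoff supported there and equal to $1$ near $x_0$. Traversing $t\mapsto b(x,\vartheta(x)t)$ out and back gives a loop at $w_0(x)$, which we extend by constant loops to all $x$.

Concatenate finitely many of these loops, using compactness of $K$, and join them to $w_1(x,\lambda)$ along the geodesic above. Make the parameterization constant near the junctions. We obtain smooth loops $\beta(x,\lambda,\cdot)$ based at $w_1(x,\lambda)$, such that $\operatorname{conv}a(x,\beta(x,\lambda,\cdot))$ contains a fixed open ball about $0$ for all $x$ near $K$.

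For small $\mu_*>0$ and small $\Lambda$, this ball contains
$$z=\frac{\lambda-\mu_*a(x,w_1)}{1-\mu_*}.$$
The function $\eta\mapsto\log\int_0^1e^{\eta\cdot(a(x,\beta(t))-z)}dt$ on $\mathbb R^m$ is therefore coercive, with positive definite Hessian. Its minimizer is smooth in $(x,\lambda)$. At the minimizer, $a(x,\beta(t))$ has mean $z$ for the density proportional to $e^{\eta\cdot a(x,\beta(t))}$. Reparameterize $\beta$, keeping its base point, so that this density becomes uniform, and call the result $\mathsf w$.

Now (2) holds with $\mu_*$ in place of $\mu_0(p)$. On $O_0$, both the base value and the mean equal $\lambda$. We may thus take any $\mu_0$ with values in $[\mu_*,1]$ that equals $1$ near $R$ and equals $\mu_*$ outside a compact subset of $O_0$. ∎

The next lemma trades part of an average for an oscillation. A bar denotes the mean over the periodic variable.

**Lemma 2.** Let $\tau:O\to\mathbb R$, and let $q:O\to[0,1]$ have compact support in an open set $P$. There are functions $\ell_\eta:O\times\mathbb R/\mathbb Z\to\mathbb R$, for $\eta\in(0,1)$, equal to $\tau(p)$ when $p$ is outside a compact subset of $P$, with the following property. For every $H(z,\tau)$ that is $1$-periodic in $\tau$,
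$$\int_0^1H(z,\ell_\eta(p,\theta))\,d\theta\longrightarrow(1-q(p))H(z,\tau(p))+q(p)\bar H(z)$$
as $\eta\to0$, locally uniformly with all derivatives in $(p,z)$.

*Proof.* Choose smooth probability densities $n_0,n_1$ supported in disjoint arcs of $\mathbb R/\mathbb Z$, and a function $\varphi:\mathbb R/\mathbb Z\to\mathbb R$ vanishing on the first arc, such that $\varphi$ modulo $1$ is uniformly distributed under $n_1$. For instance, let $\varphi$ map the second arc affinely onto $[0,2]$, and let $n_1$ correspond to a bump on $[0,2]$ whose integer translates sum to $1$.

Let $\zeta$ be a cutoff supported in $P$ and equal to $1$ on $\operatorname{supp}q$. Give the loop $t\mapsto\tau(p)+\zeta(p)\varphi(t)$ the positive density
$$(1-\eta)\big[(1-q(p))n_0+q(p)n_1\big]+\eta.$$
The mean of $H$ is then $(1-\eta)$ times the stated limit, plus $\eta$ times a fixed smooth function. Reparameterizing to make the density uniform defines $\ell_\eta$. ∎

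**Theorem 1.** In Setting 1, there is a neighborhood $O'$ of $K$ with the following property. There are arbitrarily small diffeomorphisms $\sigma$ of $M$, equal to the identity outside a fixed compact set, and feedbacks $w:O'\to\mathcal U$ such that
$$(\sigma_*X)_x=X_x+B_x\,a(x,w(x))\qquad\text{for all }x\in O'.$$

*Proof.* Take the data of Lemma 1, and shrink $O$ and $\Lambda$ to relatively compact sets. Put $F(x,\lambda,\tau)=X_x+B_x\,a(x,\mathsf w(x,\lambda,\tau))$. For functions $\mu:O\to(0,1]$ and $\tau:O\to\mathbb R$, put
$$F_{\mu,\tau}(p,x,\lambda)=\mu(p)F(x,\lambda,\tau(p))+(1-\mu(p))\bar F(x,\lambda).$$
A *solution* is a tuple $(\mu,\tau,\sigma,\lambda)$, with $\sigma:O\to O$ and $\lambda:O\to\Lambda$, such that
$$d\sigma_pX_p=F_{\mu,\tau}(p,\sigma(p),\lambda(p)).\tag{3}$$
By (2), $(\mu_0,0,\mathrm{id},0)$ is a solution. We will raise $\mu$ to $1$ near $K$.

*Step 1: flow boxes.* Near a point of $K\setminus R$, choose a function $t$ that factors through $\pi$ and has $\upsilon:=Xt>0$. Complete it to a chart $(t,y)$ by first integrals of $X$. After rescaling, the chart contains a box $P=[-1,1]\times Y$ centered at the point, with $Y$ a closed disc. In this chart, $X=\upsilon\,\partial_t$ and $dt\circ B=0$.

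Consider a solution with $\sigma$ close to the identity. For a small input $e\in C_c^\infty((-1,1),\mathbb R^m)$, define $x(t,y,e)$ by
$$\upsilon(t,y)\,\partial_tx=F_{\mu,\tau}\big((t,y),x,\lambda(t,y)+e(t)\big),\qquad x|_{t=-1}=\sigma(-1,y).\tag{4}$$
By (3), $x(t,y,0)=\sigma(t,y)$.

For the initial solution, (4) is the system of assumption 1, up to a change of time. Hence, after shrinking $Y$, there is a space $E$ of inputs, with $\dim E=\dim M$, on which $\partial_ex(1,y,0)$ is invertible for all $y\in Y$. Fix $E$, and call any solution with this property *controllable on $P$*.

Cover $K\cap\operatorname{supp}(1-\mu_0)$ by the interiors of such boxes $P_1,\dots,P_J\subset O$. A partition of unity gives functions $\mu_0\le\mu_1\le\dots\le\mu_J\le1$ such that $\mu_j-\mu_{j-1}$ is supported in $\operatorname{int}P_j$ and $\mu_J=1$ near $K$. These data are now fixed.

Suppose $(\mu_{j-1},\tau_{j-1},\sigma_{j-1},\lambda_{j-1})$ is a solution that is controllable on $P_j,\dots,P_J$. We construct the next one.

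*Step 2: oscillation.* Apply Lemma 2 in $\operatorname{int}P_j$, with $\tau=\tau_{j-1}$ and $q=1-\mu_{j-1}/\mu_j$. Writing $t_j$ for the first coordinate of $P_j$, set
$$\tau_j(p)=\ell_\eta(p,\omega\,t_j(p))$$
on $P_j$, and $\tau_j=\tau_{j-1}$ elsewhere. Below, "small" and "close" refer to choosing first $\eta$ small and then $\omega$ large.

Let $x$ solve (4) on $P_j$ for the old solution. Let $x'$ solve the same equation with $(\mu_j,\tau_j)$ in place of $(\mu_{j-1},\tau_{j-1})$. We have
$$\mu_j(1-q)=\mu_{j-1},\qquad \mu_jq+1-\mu_j=1-\mu_{j-1}.$$
By Lemma 2, the averaged equation for $x'$ therefore converges smoothly to the equation for $x$ as $\eta\to0$. By (F2), $x'$ and its first derivatives in $(y,e)$ are uniformly close to those of $x$, for $e$ in a fixed small ball of $E$.

*Step 3: exact matching.* By controllability on $P_j$ and the inverse function theorem, a sufficiently small fixed ball contains a unique $e_y$ with
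$$x'(1,y,e_y)=\sigma_{j-1}(1,y).$$
The map $y\mapsto e_y$ is smooth and $C^1$-small. On $P_j$, set
$$\sigma_j(t,y)=x'(t,y,e_y),\qquad\lambda_j(t,y)=\lambda_{j-1}(t,y)+e_y(t).$$
For $y$ near $\partial Y$ the old and new equations coincide, so $e_y=0$. They also coincide near $t=\pm1$, and the old and new solutions agree at $t=\pm1$. By uniqueness, $(\sigma_j,\lambda_j)=(\sigma_{j-1},\lambda_{j-1})$ near all of $\partial P_j$. Extending by the old values gives a smooth solution of (3). The changes in $\sigma$, $\partial_y\sigma$ and $\lambda$ are uniformly small.

*Step 4: controllability persists.* Fix $i>j$. The derivative $\partial_ex(1,y,0)$ on $P_i$ is determined by a linear equation whose coefficients are $\partial_xF_{\mu,\tau}$ and $\partial_\lambda F_{\mu,\tau}$, evaluated along the solution. These coefficients are bounded independently of $\eta$ and $\omega$.

In the new coefficients, replace $(\sigma_j,\lambda_j)$ by $(\sigma_{j-1},\lambda_{j-1})$, at a uniformly small cost. By Lemma 2, the result differs from the old coefficients by a uniformly small term plus a term $\beta(p,\omega t_j(p))$. Here $\beta$ is smooth, independent of $\omega$, supported in $\operatorname{int}P_j$, and periodic with zero mean in its second argument.

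Since $Xt_j>0$ on $P_j$, integration by parts shows that this last term has integral $O(1/\omega)$, uniformly over orbit segments in $P_i$. The old and new coefficients thus have uniformly close indefinite integrals. Another integration by parts and Grönwall's inequality show that the solutions of the two linear equations are uniformly close. The new solution is therefore controllable on $P_i$, and the induction continues.

*Step 5: invertibility.* Let $\sigma=\sigma_J$, extended by the identity. Embed $M$ and $G$ in Euclidean spaces in order to compare differentials. By (3), $d\sigma_jX=(X+B\alpha_j)|_{\sigma_j}$, where $\|\alpha_j\|\le\sup\|a(\cdot,\mathsf w)\|$. Since the $y$-derivatives change little at each stage, summing over $j$ gives
$$d\sigma_p=I+N_p+\text{(uniformly small)},\qquad N_p=\sum_{j:\,p\in P_j}\frac{B_p(\alpha_j-\alpha_{j-1})}{Xt_j}\otimes dt_j.$$
The bound on $N_p$ depends only on the data fixed in Step 1.

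Since $dt_j\circ B=0$ for every $j$, we have $N_p^2=0$. Thus $I+N_p$ has the bounded inverse $I-N_p$, and $d\sigma_p$ is invertible. By (F3), $\sigma$ is a diffeomorphism. Since $d\pi\circ N_p=0$, the map $\pi\circ\sigma$ is $C^1$-close to $\pi$.

Finally, fix a neighborhood $O'$ of $K$ with compact closure in the interior of $\{\mu_J=1\}$. For small $\sigma$ and $x\in O'$, the point $p=\sigma^{-1}(x)$ has $\mu_J(p)=1$. By (3), the feedback $w(x)=\mathsf w(x,\lambda_J(p),\tau_J(p))$ has the required property. ∎

### B. Realizing Virtual Controllers

Return to $\Sigma$, and let $X$ be the closed loop of a virtual controller $\tilde F$. In Setting 1, take $M=TG$, let $B$ be the vertical lift, and let $a(x,w)=\mathsf f(w)-\tilde F(x)$. Assumption 1 holds because the virtual model is fully actuated. Assumption 2 says that $\tilde F(K)\subset\mathcal H$. The rest states are those with zero velocity.

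**Definition 3.** The controller $\tilde F$ is *realizable* on a compact set $K\subset TG$ if $K$ has a neighborhood $O$ with the following property. There are arbitrarily small diffeomorphisms $\sigma$ of $TG$ and maps $(r,f):O\to\mathcal U$ such that $\sigma_*X$ is the closed loop of $f$ on $O$.

The reference $r$ takes the place of a shape map. The next lemma shows that the full system then carries $\sigma_*X$ on an invariant manifold with an exponential Lyapunov function.

**Lemma 3.** Let $(r,f):O\to\mathcal U$, let $X'$ be the closed loop of $f$, and let $c_S>0$. There are an admissible controller on an open subset of $TS\times O$ and a function $W_S\ge0$ such that:

1. $\{W_S=0\}$ is a graph over $O$ on which $s=r(x)$, and $\dot W_S\le-c_SW_S$.
2. Over each compact subset of $O$, small sublevel sets of $W_S$ are compact, and $\|\dot x-X'_x\|\le C\sqrt{W_S}$ on them.

*Proof.* For $s$ near $r(x)$, put $\varepsilon=\exp_{r(x)}^{-1}s$ and apply the force $\mathcal P_sf(x)$. This is admissible because $\mathcal U$ is open. It makes $\dot x=X'_x+O(\|\varepsilon\|)$ a function of $(s,x)$.

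The covariant derivative $\dot\varepsilon$ is then $d(\exp_r^{-1})\dot s$ plus a function of $(s,x)$. Hence $(x,\varepsilon,\dot\varepsilon)$ are coordinates, and $\ddot\varepsilon$ is $d(\exp_r^{-1})u$ plus a function of the state. Choose $u$ so that $z=\varepsilon+\dot\varepsilon/c_S$ satisfies $\dot z=-c_Sz$. For $W_S=\|\varepsilon\|^2+\|z\|^2$, we find
$$\dot W_S=2c_S\big(\langle\varepsilon,z\rangle-W_S\big)\le-c_SW_S.\qquad∎$$

A virtual controller may request a singular force even at rest. We remove this difficulty by a preliminary conjugacy, which reduces the acceleration with which trajectories pass through rest.

**Lemma 4.** Let $K\subset TG$ be compact, with $\tilde F(K)\subset\mathcal H$ and $\gamma(\pi(K))\subset\mathcal H$, and let $\delta>0$. An arbitrarily small diffeomorphism carries $X$ to the closed loop of a virtual controller $\tilde F'$ such that $\tilde F'(K)\subset\mathcal H$ and $\|\tilde F'(0_g)-\gamma(g)\|<\delta$ on $\pi(K)$.

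*Proof.* Let $a_0(g)=\tilde F(0_g)-\gamma(g)$. Choose $\psi:G\to[0,1)$, compactly supported in $\{a_0\ne0\}$, with $(1-\psi)\|a_0\|<\delta$ on $\pi(K)$. Put $Y=-\psi a_0$. Choose a fiberwise linear function $\phi$ on $TG$ with $\phi(a_0)=1$ on $\operatorname{supp}\psi$. Then $X\phi=1$ at the rest states over $\operatorname{supp}\psi$.

Fix a small $\rho>0$. Let $\vartheta:TG\to[0,1]$ equal $1$ for $\|v\|\le\rho$ and $0$ for $\|v\|\ge2\rho$. Choose $b\in C_c^\infty(\mathbb R)$ with
$$b(0)=b'(0)=0,\qquad b''(0)=1,\qquad-\rho\le b''\le1.$$
Such a function is obtained by integrating a bump twice and applying a wide cutoff. For $\epsilon>0$, define
$$\beta=\epsilon^2\vartheta\,b(\phi/\epsilon),\qquad\Psi(x)=\mathrm{Fl}^Y_{\beta(x)}(\pi(x)),\qquad\sigma(x)=d\Psi_xX_x,$$
where $\mathrm{Fl}^Y$ is the flow of $Y$. The map $\sigma$ is the identity outside a fixed compact set. As $\epsilon\to0$, we have $\Psi\to\pi$ in $C^1$, and so $\sigma\to\mathrm{id}$ uniformly. In coordinates,
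$$d\sigma=I+\vartheta\,b''(\phi/\epsilon)(X\phi)\;BY\otimes d\phi+O(\epsilon).$$
Since $d\phi(BY)=-\psi$, the determinant is $1-\psi\vartheta b''X\phi+O(\epsilon)$. As $\max\psi<1$, this is positive when first $\rho$ and then $\epsilon$ are small. By (F3), $\sigma$ is a diffeomorphism.

By construction, $\sigma$ sends each orbit $x(t)$ to the velocity curve of $\Psi(x(t))$. Hence $\sigma_*X$ is the closed loop of some $\tilde F'$. Differentiating twice gives
$$\tilde F'\circ\sigma=\tilde F-\psi\vartheta\,b''(\phi/\epsilon)(X\phi)^2a_0+O(\epsilon).\tag{5}$$
At rest states, $\beta$ and $d\beta$ vanish. Thus $\sigma$ fixes them, (5) is exact there, and $\tilde F'(0_g)-\gamma(g)=(1-\psi)a_0$.

It remains to check that $\tilde F'(K)\subset\mathcal H$. Where $\|v\|>2\rho$, nothing has changed. For small $\rho$, every other point of $K$ is close to a rest state $0_g\in K$. By (5), its new force is close to the segment from $\gamma(g)$ to $\tilde F(0_g)$. These segments form a compact subset of the open convex set $\mathcal H$. ∎

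We can now answer the first question of Problem 1.

**Theorem 2.** Suppose $\gamma(\mathcal C_0)\subset\mathcal H$. The following are equivalent.

1. A trim map exists on a neighborhood of $\mathcal C_0$.
2. Every virtual controller $\tilde F$ is realizable on every compact $K\subset\pi^{-1}(\mathcal C_0)$ with $\tilde F(K)\subset\mathcal H$.
3. The damping controller $\tilde F(v_g)=\gamma(g)-v_g$ is realizable on $\{0_g:g\in\mathcal C_0\}$.

*Proof.* Assume (1). Choose a compact neighborhood $K'$ of $K$ with $\tilde F(K')\subset\mathcal H$ and with $\pi(K')$ in the domain of the trim map. Forces of regular pairs lie in $\mathcal H$, so $\gamma(\pi(K'))\subset\mathcal H$. By (F1), there are regular pairs $\mathsf t(g,\lambda)$ with force $\gamma(g)+\lambda$, defined smoothly for $g$ near $\pi(K')$ and $\|\lambda\|<\delta$.

Apply Lemma 4 to $K'$ and $\delta$. For the resulting $\tilde F'$, the map
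$$w_0(v_g)=\mathsf t\big(g,\tilde F'(0_g)-\gamma(g)\big)$$
satisfies assumption 3 of Setting 1 on $K'$. Apply Theorem 1, taking the second diffeomorphism sufficiently small relative to the first. Their composition realizes $\tilde F$, with $O=\operatorname{int}K'$. This proves (2), and (3) is a special case of (2).

Assume (3). Every $0_g$ is an equilibrium of $X$, with eigenvalue $-1$ of multiplicity $n$. For small $\sigma$ and $g$ near $\mathcal C_0$, the point $\sigma(0_g)$ lies in $O$. It is an equilibrium of a second-order field, so it is a rest state. The map $g\mapsto\pi(\sigma(0_g))$ is $C^1$-close to the identity, so these equilibria include all rest states over a neighborhood of $\mathcal C_0$.

On that neighborhood, $f(0_g)=\gamma(g)$, and the linearization of $\sigma_*X$ is
$$(\delta g,\delta v)\mapsto(\delta v,\ \partial_vf\,\delta v).$$
Conjugacy preserves eigenvalues, so $\partial_vf$ is invertible. Since $f=\mathsf f\circ(r,f)$, the pair $(r,f)(0_g)$ is regular. Thus $g\mapsto(r,f)(0_g)$ is a trim map. ∎

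**Example 1.** Consider a quadrotor of unit mass in uniform gravity $\gamma=g_0e_3$. Admit only thrusts $T\in(T_1,T_2)$, where $0<T_1<g_0<T_2$, and attitudes with $Re_3\ne-e_3$. Then $\mathcal H$ is the open ball of radius $T_2$, and level hover is a trim map. Every position controller with $\|\tilde F\|<T_2$ on $K$ is therefore realizable, even if it requests free fall or downward thrust. Composing with $\sigma^{-1}$ transfers its Lyapunov and barrier functions to $\sigma_*X$, with the same rates.

## IV. Tracking Certificates & CBF Synthesis

### A. Constructing Certificates

For a kinematic model, Theorem 1 needs a condition at only finitely many points.

**Theorem 3.** Let $\kappa_0$ be a kinematic model with $F_{\kappa_0}(\mathcal C_0)\subset\mathcal H$, whose zeros in $\mathcal C_0$ are hover points. Let $c>0$.

1. There are diffeomorphisms $\Phi$ of $G$, arbitrarily $C^1$-close to the identity, such that $\kappa=\Phi_*\kappa_0$ is a kinematic model with a single-valued tracking certificate $W$ of rate $c$.
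2. Suppose $dh_0\,\kappa_0>-ch_0$ on $\mathcal C_0$, as holds for large $c$. Then for $\Phi$ close to the identity and $L$ large, $h=h_0-LW$ is a CBF whose safe set is compact and projects onto $\mathcal C_0$.

*Proof.* We use the virtual controller of [1],
$$\tilde F(v_g)=\nabla_{v_g}\kappa_0+\gamma(g)-c\,(v_g-\kappa_0(g)).$$
Along its closed loop $X$, the function $\|v-\kappa_0\|^2$ decays at rate $2c$.

Choose a compact neighborhood $\mathcal C_1$ of $\mathcal C_0$ that contains no further zeros and has $F_{\kappa_0}(\mathcal C_1)\subset\mathcal H$. Let $K$ be the graph of $\kappa_0$ over $\mathcal C_1$. Its rest states lie over the finitely many zeros, where $\tilde F=\gamma$. Choose a regular pair with this force for each zero, and a path in $\mathcal U$ through these pairs. Composing the path with a suitable function on $G$ gives the map $w_0$ of Setting 1. Theorem 1 now provides $\sigma$ and $(r,f):O'\to\mathcal U$, with $\sigma(K)\subset O'$.

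Put $\Phi(g)=\pi(\sigma(\kappa_0(g)))$. This map is $C^1$-close to the identity, and it is a diffeomorphism by (F3). Hence $\kappa=\Phi_*\kappa_0$ is $C^0$-close to $\kappa_0$ and is a kinematic model. The graph of $\kappa_0$ is $X$-invariant, and $\sigma_*X$ is second-order on $O'$. It follows that
$$\kappa(\Phi(g))=d\Phi_g\,\kappa_0(g)=\sigma(\kappa_0(g)),\qquad g\in\mathcal C_1.$$
So, over a neighborhood of $\mathcal C_0$, the graph of $\kappa$ is the zero set of the submersion $(v-\kappa_0)\circ\sigma^{-1}$. Let $W_G$ be the squared norm of this submersion. Over $\mathcal C_0$, its small sublevel sets are compact subsets of $O'$, and $\|v-\kappa\|^2\le CW_G$ on them.

Apply Lemma 3 with $c_S=2c$. On small sublevel sets over $\mathcal C_0$,
$$\dot W_G\le-2cW_G+C_1\sqrt{W_GW_S}.$$
If $2c\sqrt{L_1}\ge C_1$, then $W=W_G+L_1W_S$ satisfies $\dot W\le-cW$. On its zero set, $s=r(\kappa_g)$. This proves (1).

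For (2), closeness gives $dh_0\,\kappa+ch_0\ge\delta>0$ on $\mathcal C_0$. On $\{h\ge0\}$ we have $g\in\mathcal C_0$ and $W\le\max h_0/L$. For large $L$, this set is therefore a compact subset of $D_0$ containing $Z$. On it,
$$\dot h+ch\ge\delta-C_2\sqrt W>0.\qquad∎$$

**Remark 1.** Some change in $\kappa_0$ is unavoidable. Let $G=\mathbb R^n$ and $k=1$. On the compact set $Z$, the thrust axis turns at a bounded rate, so $\|F_\kappa\wedge\dot F_\kappa\|\le C\|F_\kappa\|^2$. This fails near an interior nondegenerate zero of $F_\kappa$ at which $\kappa\ne0$. Such a zero survives all $C^2$-small perturbations of $\kappa$.

### B. Existence Criteria

From now on, $S$ and $\mathcal C_0$ are connected, and all pairs are admissible. Consider two conditions:

- **(A)** The subspaces $\mathfrak a_s$, $s\in S$, together span $\mathfrak g$.
- **(B)** Either $\chi(\mathcal C_0)=0$, or $\mathcal C_0$ contains a hover point.

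Call $\mathcal C_0$ *certifiable* if some kinematic model has a single-valued tracking certificate.

**Theorem 4.**

1. If (A) and (B) hold, then $\mathcal C_0$ is certifiable, and it is the projection of the compact safe set of a CBF of the form $h_0-LW$.
2. If $\gamma$ is constant on $\mathcal C_0$, then (B) is necessary for certifiability. If also $G=\mathbb R^n$, then so is (A).
3. Suppose every nonzero force lies in the domain of a local shape map, as under the hypotheses of the existence theorem in [1, §III]. Then $\mathcal C_0$ is certifiable if and only if $V$ is nonconstant on $\mathcal C_0$ or $\chi(\mathcal C_0)=0$.

*Proof.* For (1), condition (A) gives $\mathcal H=\mathfrak g$. If $\chi(\mathcal C_0)=0$, choose $\kappa_0$ without zeros, by (F4). Otherwise, the hover points form an open set that meets $\operatorname{int}\mathcal C_0$. Take any kinematic model, and move its zeros into this set by a diffeomorphism supported in $\operatorname{int}\mathcal C_0$. In both cases, Theorem 3 applies.

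For (2), let $\kappa$ have a single-valued certificate, with shape $r(g)$ on $Z$. Then $F_\kappa(g)\in\mathfrak a_{r(g)}$ on $\mathcal C_0$. If $\chi(\mathcal C_0)\ne0$, then $\kappa$ has an interior zero $g_0$, with invertible linearization $A$. There, $F_\kappa=\gamma$ and $dF_\kappa=A^2$. The composition of $g\mapsto(r(g),F_\kappa(g))$ with $\mathsf f$ is thus a local diffeomorphism. Hence $(r(g_0),\gamma)$ is regular, and $g_0$ is a hover point.

Now let $G=\mathbb R^n$, and suppose $\nu\ne0$ is orthogonal to every $\mathfrak a_s$. Then $\nu\cdot\ddot g$ is constant along forward orbits of $\kappa$ in $\mathcal C_0$. These orbits are bounded, so $\nu\cdot\kappa\equiv0$ on $\mathcal C_0$. This contradicts inward pointing at a maximizer of $\nu\cdot g$.

For (3), condition (A) holds, and the hover points are exactly the points with $\gamma\ne0$. If $V$ is nonconstant on $\mathcal C_0$, apply (1). Otherwise $\gamma=0$ on $\mathcal C_0$, and the claim follows from (1) and (2). ∎

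**Example 2.** Let $G=\mathbb R^3$, $S=S^1$, and $\mathfrak a_\theta=\mathbb R(\cos\theta,\sin\theta,1)$. This describes one reversible thruster on one revolute joint. Its forces form a surface, so it has no local shape map. Nevertheless, a solid torus is certifiable for every potential.

**Remark 2.** The standing assumption in [1, §IV] is that $\tilde F$ lies in the domain $U$ of a given shape map near the set $\{h_0\ge\frac{\sigma_0}{2}\|v-\kappa\|^2\}$, for some constant $\sigma_0>0$. By compactness, this is equivalent to $F_\kappa(\mathcal C_0)\subset U$.

Suppose $\gamma=0$, and let $U$ be connected with convex hull $\mathfrak g$, as it is for the quadrotor shape map in [1]. Then *some inward-pointing $\kappa$ meets the assumption if and only if $\chi(\mathcal C_0)=0$*. Necessity holds because $F_\kappa$ vanishes at any zero of $\kappa$. For sufficiency, apply Theorem 3 to a field without zeros, taking $\mathcal U$ to be the component of $\mathsf f^{-1}(U)$ that contains the graph of the shape map.

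### C. Certificates That Are Not Single-Valued

A general certificate allows the vehicle to keep spinning while its position is at rest. Its safe set need not have the topology of $\mathcal C_0$, so the obstructions of [9], [10] need not apply. For a weightless vehicle with one thruster, this freedom helps only in the plane.

**Theorem 5.** Let $G=\mathbb R^n$, $\gamma=0$ and $k=1$. If $n\ge3$, some kinematic model has a tracking certificate if and only if (A) holds and $\chi(\mathcal C_0)=0$. If $n=2$, a certificate requires (A) and $\chi(\mathcal C_0)\ge0$.

*Proof.* Sufficiency is Theorem 4(1). The proof that (A) is necessary did not use single-valuedness.

Let $\kappa$ have a certificate and a zero, which we place at the origin, with linearization $A$. We claim that $A$ has no invariant subspace $E$ with $0\ne E\ne\mathbb R^n$.

Suppose it does, and take $0\ne\xi\in E$. For large $j$, choose $z_j\in Z$ over $\xi/j$, and pass to a subsequence with $z_j\to z_*\in Z$. For each $t\ge0$, the trajectory from $z_j$ satisfies
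$$j\,\ddot g_j(t)\in\mathfrak a_{s_j(t)},\qquad j\,\ddot g_j(t)\to A^2e^{tA}\xi\in E\setminus\{0\}.$$
Since $k=1$, the trajectory from $z_*$ has $\mathfrak a_{s_*(t)}\subset E$ for all $t\ge0$. Along it, $g=0$ and $f=0$.

Choose a unit vector $\nu\perp E$, and add $\epsilon\nu$ to the translational velocity of $z_*$. Let $y(t)$ be the derivative of the resulting position with respect to $\epsilon$, at $\epsilon=0$. Differentiating $f=\mathcal P_sf$ at $f=0$ gives $\ddot y\in E$. Since $y(0)=0$ and $\dot y(0)=\nu$, we obtain $\nu\cdot y(t)=t$.

On the other hand, $W$ is smooth and nonnegative, so its initial value is $O(\epsilon^2)$. On any finite time interval, the perturbed trajectory stays in $D_0$ for small $\epsilon$. Definition 2 then shows that $e=\dot y-Ay$ satisfies $\|e(t)\|\le C'\exp(-ct/2)$ for all $t\ge0$. Taking Laplace transforms gives
$$\nu\cdot(zI-A)^{-1}\hat e(z)=z^{-2}$$
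for large $\operatorname{Re}z$. The left side is meromorphic on $\operatorname{Re}z>-c/2$. It is holomorphic at $0$, because $A$ is invertible. This contradiction proves the claim.

Every real matrix has an invariant line or plane. For $n\ge3$, the field $\kappa$ therefore has no zeros, and $\chi(\mathcal C_0)=0$. For $n=2$, each zero has nonreal eigenvalues and hence index $+1$, so $\chi(\mathcal C_0)\ge0$. ∎

In particular, a weightless quadrotor has a certified kinematic model in a solid torus, but has none in a ball. The planar exception does occur.

**Example 3.** Let $G=\mathbb C$, with $\ddot z=Te^{i\theta}$ and $T\in\mathbb R$. Let $\mathcal C_0$ be the unit disc and $\kappa=(i-1)z$. Apply $\ddot\theta=1-\dot\theta$, and write
$$\zeta_1+i\zeta_2=e^{-i\theta}z,\qquad\epsilon_1+i\epsilon_2=e^{-i\theta}(\dot z-\kappa).$$
Up to terms proportional to $\dot\theta-1$,
$$\dot\zeta_1=\epsilon_1-\zeta_1,\qquad\dot\epsilon_2=2\zeta_1-2\epsilon_1+\epsilon_2,\qquad\dot\epsilon_1=T+\epsilon_1+2\epsilon_2-2\zeta_2.$$
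After absorbing $-2\zeta_2$ into $T$, this is a controllable linear system in $(\zeta_1,\epsilon_1,\epsilon_2)$. Stabilize it, and add a large multiple of $(\dot\theta-1)^2$ to a quadratic Lyapunov function. The result is a tracking certificate, although Theorem 4 rules out a single-valued one.

## V. Conclusion

For quadrotor-like systems, we showed that a trim map is necessary and sufficient for realizing, on compact sets, all virtual controllers with forces in $\mathcal H$, provided $\mathcal H$ contains the hover forces. When thrust is unbounded and its directions span, a certified kinematic model needs only one hover point, and none if the safe configuration set has Euler characteristic zero.

The construction has practical limits. The conjugacy comes from finitely many differential and implicit equations rather than a closed formula. The certificates are local in the shape error, and the shape may have to oscillate rapidly. It remains open to quantify the accuracy attainable with bounded shape inputs.
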